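# Optimal acceleration of high-order tuners for linear regression with drifting data

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order tuners can accelerate parameter identification when they run on a fixed set of sufficiently rich data. We determine how much acceleration survives when the data change. The setting is noiseless linear regression with one gradient evaluation per step. The information matrix has spectrum in $[1/\kappa,1]$, with $\kappa\ge1000$, and moves by at most $\rho$ per step in operator norm. Uniformly over the dimension, the optimal time constant of convergence is of order
$$\min\{\kappa,\ \kappa^{1/2}+\kappa\rho^{1/3}+\kappa^{4/3}\rho^{2/3}\}.$$
It is attained by a linear tuner with periodic resets that turns the drift into a descent direction. In high dimension, no deterministic or randomized tuner that sees only gradients and losses does better. Linear tuners with fixed scalar gains, of any order, are polynomially slower at intermediate drift: at $\rho=1/\kappa$ their time constant is at least of order $\kappa^{3/4}$, against the optimal $\kappa^{2/3}$. The same formula gives the worst-case round complexity of averaging over networks with slowly varying Laplacians.

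## I. Introduction

High-order tuners filter the gradient of a loss before using it to update a parameter estimate [1], [2]. Concurrent learning (CL) adds recorded data to that loss, so that a rank condition can take the place of persistent excitation [3]. Le and Teel [4] combined the two ideas. They proved uniform global asymptotic stability for a fixed data set, and they proposed resets as a further source of efficiency (see also [5]). Their evidence of efficiency is numerical. It concerns an online implementation, in which the data set changes, whose analysis they leave open.

The efficiency available with changing data is understood at two extremes. Let $\kappa$ be the condition number of the information matrix. For a constant matrix, the optimal time constant is of order $\sqrt\kappa$ [6], [7]. Under arbitrary variation, the gradient algorithm retains a time constant $\kappa$, and acceleration requires further assumptions [8], [9].

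The intermediate case has mostly been studied for networks, where the information matrix is a graph Laplacian. Rare changes are treated in [10], and lower bounds in terms of the number of changed edges are given in [11]. The closest work we know is that of Dvinskikh et al. [12], who apply Chebyshev acceleration over windows on which the drift is small. At a drift of order $\kappa^{-5/4}$, for example, they obtain a time constant $O(\kappa^{3/4})$. The sensitivity of Chebyshev recurrences to Hessian variation is studied in [13].

In this work, we show that the optimal time constant at drift $\rho$, for tuners that see the data through gradients and losses, is of order
$$T_*:=\min\{\kappa,\ \kappa^{1/2}+\kappa\rho^{1/3}+\kappa^{4/3}\rho^{2/3}\}.\tag{1}$$
There are four regimes.

| Drift | Optimal time constant | Lower bound for fixed gains |
|---|---|---|
| $\rho\le\kappa^{-3/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
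| $\kappa^{-3/2}\le\rho\le\kappa^{-1}$ | $\kappa\rho^{1/3}$ | $\kappa^{5/4}\rho^{1/2}$ |
| $\kappa^{-1}\le\rho\le\kappa^{-1/2}$ | $\kappa^{4/3}\rho^{2/3}$ | $\kappa^{5/4}\rho^{1/2}$ |
| $\rho\ge\kappa^{-1/2}$ | $\kappa$ | $\kappa$ |

In particular, the optimum at $\rho=\kappa^{-5/4}$ is $\kappa^{7/12}$.

The optimal tuner rests on the following observation. Drift harms momentum by making the gradient at a fixed point wander. If that gradient wanders faster than a random walk, the symmetry of the information matrix allows a descent direction to be extracted from its motion. A step in this direction repays the harm, leaving only the part that a random walk would cause.

Section III constructs the tuner, together with a version that does not need to know $\rho$. Section IV proves the matching lower bound, in a dimension polynomial in $\kappa$ and the horizon. Section V proves the last column of the table, already in dimension three. Section VI treats networks.

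## II. Notation and definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants. We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Unless stated otherwise, $\kappa\ge1000$. We put $\delta:=1/\kappa$.

For an unknown $\theta^*\in\mathbb R^n$ and $t=0,1,\dots$, the loss is
$$L_t(x):=\tfrac12(x-\theta^*)^TP_t(x-\theta^*).$$

**Assumption 1.** The matrices $P_t$ are symmetric, and for all $t$,
$$\delta I\le P_t\le I,\qquad \|P_{t+1}-P_t\|\le\rho .$$

At step $t$, a *tuner* chooses one query point $x_t$ and receives $g_t:=\nabla L_t(x_t)$ and $L_t(x_t)$. The query $x_t$ and the estimate $\theta_t$ are measurable functions of $\theta_0$, the earlier answers, and possibly a random seed. We write $\tilde\theta_t:=\theta_t-\theta^*$.

In the normalized CL tuner of [4], the information matrix is a sum of terms $\phi\phi^T/(1+\mu|\phi|^2)$, one for the current regressor and one for each recorded point. Dividing by an upper bound $\Lambda$ on its norm gives $P_t$. Suppose the data stay uniformly rich and at most one point is added or replaced per step. Then Assumption 1 holds with $\rho=2/(\mu\Lambda)$.

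Our lower bounds are worst cases over all sequences satisfying Assumption 1. They do not apply to an algorithm that can copy and freeze the data, for which the drift is effectively zero.

## III. Acceleration under drift via resets and probing

### A. The tuner

Fix an integer $m\ge2$ and positive numbers $\gamma,a$. Time is divided into epochs. Each epoch consists of rounds $k=0,\dots,m$ of three steps each. Let $A_k,M_k,H_k$ be the values of $P_t$ at the three steps of round $k$.

The estimate $\theta$ is held during the epoch, and we write $e:=\theta-\theta^*$. The epoch begins with the reset $p_0=d_0=v_{-1}=0$. Round $k$ proceeds as follows.

1. *Monitor.* Query $\theta$ to obtain $b_k=A_ke$. Set
$$z_k:=b_k-b_0,\qquad v_k:=(m-k)z_k,\qquad u_k:=v_{k-1}-v_k.$$
2. *Probe.* Query $\theta+au_k$ to obtain $M_k(e+au_k)$.
3. *Momentum.* Query $\theta+d_k$, and set
$$p_{k+1}:=p_k-H_k(e+d_k),\qquad d_{k+1}:=d_k+p_{k+1}.$$

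At the end of the epoch, the estimate becomes
$$\theta^+:=\theta+\bar d-\frac{\gamma m^3}{a}\sum_{k=0}^mM_k(e+au_k),\qquad \bar d:=\frac1m\sum_{k=0}^{m-1}d_k.\tag{2}$$
Both sums can be accumulated online.

Step 3 is frictionless momentum with resets, in the spirit of [14]. For constant data, its average is a classical Chebyshev iteration. Steps 1 and 2 are the new ingredient.

**Theorem 1.** *Given $\kappa$ and $\rho$, there is a deterministic, linear, periodic tuner such that, in every dimension and under Assumption 1,*
$$|\tilde\theta_t|\le2\exp(-ct/T_*)\,|\tilde\theta_0|\qquad\forall t\ge0.$$
*It stores a fixed number of vectors and does not use loss values.*

### B. Convergence analysis

For $\lambda\in[0,1]$, write $\lambda=2-2\cos\varphi$ with $\varphi\in[0,\pi/3]$, and define
$$U_j(\lambda):=\frac{\sin j\varphi}{\sin\varphi},\qquad q:=\frac{U_m}{m},\qquad h(\lambda):=\min\{1,m^2\lambda\}.$$
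The polynomials $U_j$ satisfy $U_{j+1}=(2-\lambda)U_j-U_{j-1}$ and $U_j(0)=j$.

**Lemma 1.** *For $0\le j\le m$ and $\lambda\in[0,1]$,*
$$|U_j|\le j,\qquad |U_{j+1}-U_j-1|\lesssim h,\qquad |U_j-j|\lesssim mh,\qquad 1-q^2\gtrsim h.$$

*Proof.* Note that $\lambda\asymp\varphi^2$. The first bound follows from $U_j=\sum_{i=0}^{j-1}\cos((j-1-2i)\varphi)$. The second follows from $U_{j+1}-U_j=\cos((j+\frac12)\varphi)/\cos(\varphi/2)$, and summing it gives the third.

If $m\varphi\ge\pi$, then $|q|\le1/(m\sin\varphi)\le1/2$. If $m\varphi\le\pi$, then $q\ge0$. The cosine sum and the inequality $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ then give $1-q\ge2\varphi^2(m^2-1)/(3\pi^2)$. This proves the last bound. ∎

For $0\le j<m$, let $W_j:=m^{-1}\sum_{i=1}^{m-1-j}U_i$ and $\alpha_j:=W_j(0)$. Then $|W_j|\le\alpha_j\le(m-1)/2$ and $\sum_j\alpha_j=(m^2-1)/6$. Define
$$H:=\frac{\sum_j\alpha_jH_j}{\sum_j\alpha_j},\qquad Q:=\langle e,h(H)e\rangle,\qquad Z^2:=m^3\sum_{k=1}^m|z_k|^2,\qquad\eta:=\rho m^3.$$
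Here $Q$ measures the progress that constant data would give, and $Z$ measures the wandering of the gradient.

**Lemma 2.** *There are absolute constants $c_1\in(0,1]$ and $C_1$ such that, if $\eta\le c_1$, then*
$$|e+\bar d|^2\le|e|^2-c_1Q+C_1Y^2,\qquad|\bar d|^2\le C_1(Q+Y^2),$$
*where $Y^2:=Z^2+m^4\rho^2|e|^2$.*

*Proof.* For $0\le j<m$, put $E_j:=H_j-H$ and $f_j:=E_j(e+d_j)$. Then $\|E_j\|\le3m\rho$ and $\sum_j\alpha_jE_j=0$. Let
$$X:=m\sum_j|E_je|,\qquad\Delta:=\max_{k<m}|d_k|,$$
so that $m\sum_j|f_j|\le X+3\eta\Delta$.

The vectors $y_k:=e+d_k$ satisfy $y_{k+1}=(2I-H)y_k-y_{k-1}-f_k$, with $y_{-1}=y_0=e$. Variation of constants gives
$$y_k=(U_{k+1}-U_k)(H)e-\sum_{j<k}U_{k-j}(H)f_j.\tag{3}$$
Since $|h(H)e|\le\sqrt Q$, Lemma 1 yields $\Delta\le C\sqrt Q+X+3\eta\Delta$. For $\eta\le1/6$, it follows that
$$\Delta\lesssim\sqrt Q+X,\qquad m\sum_j|f_j|\lesssim X+\eta\sqrt Q.\tag{4}$$

Averaging (3) gives $e+\bar d=q(H)e-\xi$, where $\xi:=\sum_jW_j(H)f_j$. By (4), $|\xi|\lesssim X+\eta\sqrt Q$. Moreover,
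$$\langle q(H)e,\xi\rangle=\sum_j\langle(qW_j-\alpha_j)(H)e,f_j\rangle+\sum_j\alpha_j\langle e,E_je\rangle+\sum_j\alpha_j\langle E_je,d_j\rangle .$$
The middle sum vanishes by the choice of $H$. Lemma 1 gives $|qW_j-\alpha_j|\lesssim mh$, so the first sum is at most $C\sqrt Q(X+\eta\sqrt Q)$ in absolute value. The last is at most $X\Delta$. Using also $|q(H)e|^2\le|e|^2-cQ$, we obtain
$$|e+\bar d|^2\le|e|^2-cQ+C(X\sqrt Q+X^2+\eta Q).$$
For small $\eta$, the right-hand side is at most $|e|^2-cQ/2+C'X^2$.

Finally, the weights defining $H$ are at most $3/m$, so
$$X\le4m\sum_j|H_je-b_0|\le4m\sum_j(|z_j|+2\rho|e|)\lesssim Y.$$
This proves the first claim. The second follows from (4). ∎

The next lemma shows that the probes yield a descent direction whose strength is the same quantity $Z^2$.

**Lemma 3.** *The vector $R:=m^3\sum_{k=0}^mM_ku_k$ satisfies*
$$\langle e,R\rangle\ge\tfrac12Z^2-8m^5\rho^2|e|^2,\qquad|R|\le3\eta Z.$$

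*Proof.* Since $v_{-1}=v_0=v_m=0$, we have $u_0=0$ and $\sum_ku_k=0$. Summation by parts gives
$$\sum_kM_ku_k=\sum_{k=1}^{m-1}(M_{k+1}-M_k)v_k.$$
Its norm is at most $3\rho m\sum_k|z_k|\le3\rho Z$, which proves the second claim.

Next, $|z_{k+1}-z_k|\le3\rho|e|$. For $k\ge1$ we have $u_k=z_{k-1}-(m-k)(z_k-z_{k-1})$, so $|u_k|\le3m\rho|e|$. By the symmetry of $M_k$ and the bound $\|M_k-A_k\|\le\rho$,
$$\sum_k\langle e,M_ku_k\rangle\ge\sum_k\langle b_k,u_k\rangle-3m^2\rho^2|e|^2.$$
Because $\sum_ku_k=0$, we may replace $b_k$ by $z_k$. Summing by parts again,
$$\begin{aligned}\sum_k\langle z_k,u_k\rangle&=\sum_{k=0}^{m-1}(m-k)\langle z_{k+1}-z_k,z_k\rangle\\&=\frac12\sum_{k=1}^m|z_k|^2-\frac12\sum_{k=0}^{m-1}(m-k)|z_{k+1}-z_k|^2.\end{aligned}\tag{5}$$
The subtracted term is at most $\frac92m^2\rho^2|e|^2$. Multiplying by $m^3$ completes the proof. ∎

The right-hand side of (5) vanishes when the increments of $z_k$ are mutually orthogonal. This is the sense in which a random walk cannot be exploited.

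*Proof of Theorem 1.* Set $\gamma:=C_1+1$ and $a:=16\gamma\kappa^2/c_1$. Let $c_0\le c_1$ be a small absolute constant, and suppose $m\ge2$ satisfies
$$\delta m^2\le1,\qquad\rho m^3\le c_0,\qquad\rho^2m^3\le c_0\delta.\tag{6}$$
Expanding the square and applying Lemmas 2 and 3,
$$\begin{aligned}|e+\bar d-\gamma R|^2&\le|e|^2-c_1Q+C_1Y^2-\gamma Z^2+16\gamma m^5\rho^2|e|^2+6\gamma\eta Z|\bar d|+9\gamma^2\eta^2Z^2\\&\le|e|^2-c_1Q-Z^2+C\eta(Q+Z^2)+Cm^5\rho^2|e|^2.\end{aligned}$$
By (6), $Q\ge\delta m^2|e|^2$ and $m^5\rho^2|e|^2\le c_0Q$. For $c_0$ small enough, the right-hand side is therefore at most $(1-c_1\delta m^2/2)|e|^2$.

The error after the update (2) differs from $e+\bar d-\gamma R$ by at most $2\gamma m^4|e|/a\le c_1\delta m^2|e|/8$. Hence
$$|\theta^+-\theta^*|\le(1-c_1\delta m^2/8)\,|e|.\tag{7}$$

An epoch takes $3(m+1)$ steps, so the time constant is $O(\kappa/m)$. For the largest integer $m$ satisfying (6), we have $\kappa/m\asymp T_*$. The factor 2 in the theorem covers an unfinished epoch.

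If no $m\ge2$ satisfies (6), then $T_*\asymp\kappa$. In that case the gradient algorithm $\theta_{t+1}=\theta_t-\nabla L_t(\theta_t)$ suffices. ∎

### C. Unknown drift

Loss values, which in regression are computed from the residuals, provide a safeguard.

**Theorem 2.** *There is a deterministic tuner, depending only on $\kappa$ and storing a fixed number of vectors, for which $|\tilde\theta_t|$ is nonincreasing for arbitrary symmetric $P_t$. Whenever Assumption 1 holds, for any $\rho$, it satisfies*
$$|\tilde\theta_t|\le2\exp\!\big(-ct/(T_*\log\kappa)\big)|\tilde\theta_0|.$$

*Proof.* For each query, the number $\langle g_t,e\rangle=2L_t(x_t)+\langle g_t,\theta-x_t\rangle$ is known. The proposed step $s:=\theta^+-\theta$ is a known linear combination of gradients, so $\langle s,e\rangle$ is known too. If $s\ne0$, replace $\theta^+$ by $\theta-\langle s,e\rangle s/|s|^2$. The new error is at most $\min\{|e|,|e+s|\}$. Safeguard gradient steps in the same way.

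Let $\bar m$ be the largest power of two not exceeding $\sqrt\kappa$. Repeat a cycle made of $\bar m$ gradient steps and, for each $m=2,4,\dots,\bar m$, of $\bar m/m$ epochs with parameter $m$. A cycle has $O(\bar m\log\kappa)$ steps, none of which increases the error.

Apply (7) to the largest of these $m$ satisfying (6), or use the gradient steps if there is none. Each cycle contracts the error by $\exp(-c\bar m/T_*)$. Since $\bar m\le T_*$, the claim follows. ∎

**Remark.** Our resets are driven by a clock. The stability of soft resets, asserted without proof in [4, Sec. V], fails for large data sets. With $n=1$, $\phi\equiv1$ and $N$ recorded points, the normalized system is
$$\dot{\tilde\theta}=b(\tilde\vartheta-\tilde\theta),\qquad\dot{\tilde\vartheta}=-k\tilde\theta,$$
where $k$ is proportional to $N+1$. The gain $b$ equals $\beta$ when $\tilde\theta(\tilde\vartheta-\tilde\theta)<0$, and $\beta+2\beta_r$ when this product is positive.

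Put $\tilde\vartheta=\sqrt k\,u$ and rescale time by $\sqrt k$. As $k\to\infty$, the system tends to $\tilde\theta'=bu$, $u'=-\tilde\theta$, which conserves $\tilde\theta^2+bu^2$ in each quadrant. Each half-turn thus multiplies the amplitude by $\sqrt{1+2\beta_r/\beta}>1$. The switching lines are crossed transversally, so the instability persists for large finite $N$.

## IV. A lower bound for all tuners

**Theorem 3.** *For each $\rho\ge0$ and integer $K\ge1$, there is a dimension $n\lesssim(K+\kappa)^3$ with the following property. For every tuner, possibly randomized, there are $\theta^*\ne\theta_0$ and a deterministic sequence satisfying Assumption 1 such that*
$$\mathbb E|\tilde\theta_K|^2\ge c\exp(-CK/T_*)\,|\tilde\theta_0|^2.$$

We start from the tridiagonal chain of [7]. We add curvature on both sides of a cut that moves as fast as information travels along the chain. Moving cuts also underlie the network lower bounds of [9], [11]. The task here is to move the cut with the least change in operator norm.

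For a vector $w$, let $w_{>t}$ denote $w$ with its entries of index at most $t$ set to zero.

**Lemma 4.** *Let $\kappa\ge500$ and $K\ge1$. There are a number $r\asymp1/T_*$ with $e^{-2r}$ rational, an interval $\mathcal I$ of $O(K+\kappa)$ integers, and matrices $P_t$ on $\mathbb R^{\mathcal I}$ satisfying Assumption 1, such that the following hold with $w_i:=e^{-ri}$.*

1. *The off-diagonal entries of $P_t$ are nonpositive, and the entries of $P_tw$ are nonnegative.*
2. *For $t\le K$, $(P_t)_{ij}=0$ when $i\le t$ and $j>t+1$, and $(P_tw)_j=0$ when $j>t$.*
3. *$|w_{>K}|\gtrsim e^{-rK}|w|$.*

*Proof.* Take an integer $\tau\ge1$ and $0<r\le1/\tau$, and let
$$\mathcal I:=\{-2\tau,\dots,K+2\tau+\lceil1/r\rceil\}.$$
Summing geometric series gives property 3. Define $(Dy)_i:=y_{i+1}-e^{-r}y_i$ whenever $i,i+1\in\mathcal I$. Then $Dw=0$ and $\|D\|\le2$.

Let $\chi(j)=0$ for $j\le0$. For $j\ge1$, take either the *step* $\chi(j)=1$ or the *ramp* $\chi(j)=\min\{1,j/\tau\}$. For $0\le t\le K$, define symmetric matrices by
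$$y^TG_ty:=\sum_i\chi(t+1-i)y_i^2+\min_{s\in\mathbb R}\sum_i\chi(i-t)(y_i-sw_i)^2,\tag{8}$$
$$P_t:=\tfrac18D^TD+\tfrac1{2\tau^2}G_t.$$
Put $P_t:=P_K$ for $t>K$. Taking $s=0$ shows that $G_t\le I$, so $P_t\le I$.

With $\Gamma:=\operatorname{diag}(\chi(i-t))$, the second form in (8) has matrix $\Gamma-\Gamma ww^T\Gamma/(w^T\Gamma w)$. This matrix annihilates $w$ and involves only indices greater than $t$. Properties 1 and 2 follow.

*Smallest eigenvalue.* Rescale $w$ so that $w_t=1$, which does not affect (8). Let $\mathcal E:=y^TP_ty$, and let $s$ be the minimizer in (8).

On the window $t-2\tau<i\le t+2\tau$ we have $w_i\asymp1$. Since $(Dy)_i=w_{i+1}(y_{i+1}/w_{i+1}-y_i/w_i)$, the Cauchy–Schwarz inequality shows that $y_i/w_i$ varies by $O(\sqrt{\tau\mathcal E})$ on the window.

By (8), one of the first $\tau$ indices of the window has $y_i^2\le2\tau\mathcal E$. Likewise, one of the last $\tau$ has $(y_i-sw_i)^2\le2\tau\mathcal E$. Hence $s^2\lesssim\tau\mathcal E$, and $y_i^2\lesssim\tau\mathcal E$ throughout the window.

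Outside the window, the nonzero weights in (8) equal one. Therefore
$$|y|^2\lesssim\tau^2\mathcal E+s^2|w_{>t}|^2\lesssim(\tau^2+\tau/r)\mathcal E\lesssim(\tau/r)\mathcal E.$$
Thus $P_t\ge rI/(C_2\tau)$ for an absolute constant $C_2$.

*Drift of the step.* Here $I-G_t$ is the orthogonal projection onto $w_{>t}$. The distance between two rank-one projections is the sine of the angle between their ranges. Hence
$$\|G_{t+1}-G_t\|=w_{t+1}/|w_{>t}|\lesssim\sqrt r.$$

*Drift of the ramp.* From $t$ to $t+1$, the first sum in (8) changes by at most $|y|^2/\tau$. In the second, the weights fall by $1/\tau$ on $t<i\le t+\tau$ and are otherwise unchanged. Its minimum therefore falls by at most
$$\frac1\tau\sum_{t<i\le t+\tau}(y_i-s'w_i)^2,$$
where $s'$ is the minimizer at time $t+1$. We have
$$|s'|\le|y|\Big(\sum_i\chi(i-t-1)w_i^2\Big)^{-1/2}\lesssim|y|/\sqrt\tau.$$
Hence $\|G_{t+1}-G_t\|\lesssim1/\tau$.

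*Choice of parameters.* Take $r\in[C_2\delta\tau,2C_2\delta\tau]$ with $e^{-2r}$ rational. Provided $r\le1/\tau$, we have $P_t\ge\delta I$, and the better of the two profiles has drift at most $C\min\{\delta^{1/2}\tau^{-3/2},\tau^{-3}\}$. This is at most $\rho$ for
$$\tau:=\big\lceil C_3\min\{(\delta/\rho^2)^{1/3},\rho^{-1/3}\}\big\rceil$$
with $C_3$ large enough. By (1), $1/T_*\asymp\delta\min\{\tau,\sqrt\kappa\}$. If $2C_2\delta\tau^2\le1$, then $r\le1/\tau$ and $r\asymp1/T_*$, as required.

Otherwise, or if $\rho=0$, we have $T_*\asymp\sqrt\kappa$, and constant data suffice. Take $r\in[6\sqrt\delta,7\sqrt\delta]$ with $e^{-2r}$ rational, $\mathcal I:=\{0,\dots,K+\lceil1/r\rceil\}$, and
$$y^TP_ty:=(y_0^2+|Dy|^2)/8.$$
The vector $y$ is the convolution of $(y_0,Dy)$ with $(e^{-ri})_{i\ge0}$. Hence $P_t\ge(1-e^{-r})^2I/8\ge\delta I$. The remaining properties hold as before. ∎

The reduction below reveals a random rotation gradually. This is a standard device for matrix-vector query bounds; see, for example, [15].

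*Proof of Theorem 3.* By translation, assume $\theta_0=0$. Take the objects of Lemma 4, and set $\ell:=|\mathcal I|$, $N:=2\ell(K+1)$ and $n:=\ell N$. Identify $\mathbb R^n$ with the $\ell\times N$ matrices.

Fix a unit vector $\nu\in\mathbb R^N$, and let $O$ be a uniformly distributed orthogonal matrix on $\mathbb R^n$. Run the tuner with information matrices $O(P_t\otimes I_N)O^T$ and parameter $\theta^*=O(w\otimes\nu)$. Treat $\theta_K$ as a last query $x_K$.

We generate $O$ in stages. Given its restriction to an adaptively chosen subspace, $O$ is uniform among the orthogonal matrices with that restriction. Suppose $O$ has been revealed on $\mathcal S_t$, where $\mathcal S_0=\{0\}$. Choose a unit vector $x'\perp O\mathcal S_t$ with $x_t\in O\mathcal S_t+\mathbb Rx'$.

The vector $O^Tx'$ is uniform on the unit sphere of $\mathcal S_t^\perp$. We generate it as the normalized projection of a fresh standard Gaussian matrix $\Xi_t$. Thus $O^Tx_t\in\mathcal S_t+\mathbb R\Xi_t$. This determines the loss and the vector
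$$O^Tg_t=(P_t\otimes I_N)(O^Tx_t-w\otimes\nu).$$
We then reveal $O$ on $\mathcal S_{t+1}:=\mathcal S_t+\mathbb R\Xi_t+\mathbb RO^Tg_t$, which determines $g_t$.

Let $\mathcal Z\subset\mathbb R^N$ be the span of all rows of $\Xi_0,\dots,\Xi_K$. Let $V_t\subset\mathbb R^{\mathcal I}$ consist of the vectors supported on indices at most $t$. Property 2 gives $P_t(V_t-w)\subset V_{t+1}$. By induction,
$$\mathcal S_t+\mathbb R\Xi_t\subset V_t\otimes\nu+\mathbb R^{\mathcal I}\otimes\mathcal Z.$$
The rows of $O^T\theta_K$ with index greater than $K$ therefore lie in $\mathcal Z$, so
$$|\tilde\theta_K|^2\ge|w_{>K}|^2\operatorname{dist}(\nu,\mathcal Z)^2.$$

The subspace $\mathcal Z$ is uniformly distributed and has dimension $N/2$, so the squared distance has mean $1/2$. Hence some fixed $O$ gives $\mathbb E|\tilde\theta_K|^2\ge|w_{>K}|^2/2$. Property 3 completes the proof. ∎

## V. The limit of fixed-gain high-order tuners

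A *fixed-gain tuner* queries its own estimate and obeys
$$\mathsf d(\mathsf z)\theta_t=-\mathsf n(\mathsf z)g_t.\tag{9}$$
Here $\mathsf z$ is the forward shift, and $\mathsf d,\mathsf n$ are real scalar polynomials with $\deg\mathsf n<\deg\mathsf d$ and $\mathsf d(1)=0$. The order is arbitrary, and the coefficients may depend on $\kappa$ and $\rho$.

The class contains the heavy ball method, Nesterov's method with constant parameters, and the Euler discretization of the normalized CL tuner of [4].

**Theorem 4.** *Let $n=3$ and $T>0$. Suppose that, for every sequence satisfying Assumption 1, every solution of (9) satisfies $\tilde\theta_t=O(e^{-t/T})$. Then*
$$T\gtrsim\min\{\kappa,\ \kappa^{1/2}+\kappa^{5/4}\rho^{1/2}\}.$$

The first part of the proof follows the gain-margin approach to convergence rates [16]. The rest uses rotating data to constrain the phase of the tuner.

*Proof. Constant data.* Taking $P_t=\lambda I$ shows that $\mathsf d+\lambda\mathsf n$ has no zeros in $|z|>e^{-1/T}$, for any $\lambda\in[\delta,1]$. On that domain, including infinity, the function
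$$\Psi:=\frac{\mathsf d+\delta\mathsf n}{\mathsf d+(\delta+1/4)\mathsf n}$$
is therefore analytic and omits $(-\infty,0]$.

Regard $\Psi$ as a function of $s:=(z-1)/(z+1)$. It is analytic and bounded on the closed right half-plane. It is also analytic on the disc $|s|<2s_1$, where $s_1:=\frac12\tanh(1/(2T))$. It is positive for real $s\ge0$, with $\Psi(1)=1$ and $\Psi(0)\le4\delta$.

The function $\operatorname{Re}\sqrt\Psi$ is positive and harmonic. Harnack's inequality, on the half-plane and on the disc, gives
$$\Psi(s)\ge s^2\quad(0<s\le1),\qquad\Psi(s_1)\le36\delta.\tag{10}$$
Thus $s_1\le6\sqrt\delta<0.19$. It follows that $s_1\asymp1/T$ and $T\gtrsim\sqrt\kappa$.

Put $\omega:=(\rho^2/\delta)^{1/4}$. By decreasing $\rho$, we may assume $\omega\le1$. It remains to show that $s_1\omega\lesssim\delta$. This is clear if $\omega\le6\sqrt\delta$ or $s_1\le\delta$, so assume neither holds.

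*Rotating data.* Let $s$ be on the positive imaginary axis, so that $|z|=1$. Suppose $\operatorname{Re}\Psi=-\sigma|\Psi|$ with $\sigma>0$. We claim that
$$\sigma\le4\sqrt\delta+2\omega^{-4/3}|\Psi s^2|^{1/3}.\tag{11}$$

We may assume $\sigma\ge4\sqrt\delta$. Since $\Psi\ne1$, we have $\mathsf n(z)\ne0$. The number $\zeta:=\mathsf d(z)/\mathsf n(z)+\delta$ satisfies $1/\zeta=4(1/\Psi-1)$. Define
$$\lambda:=\frac1{2(1+\sigma/|\Psi|)},\qquad y_0:=\frac{\sqrt{\delta\lambda}}{|\zeta|},\qquad b:=-(\lambda+\zeta)y_0.$$
Then $\lambda\operatorname{Re}\zeta=-2|\zeta|^2$ and $\lambda/|\zeta|\le2/\sigma$. Consequently,
$$|b|^2=(\lambda^2-3|\zeta|^2)y_0^2\le4\delta\lambda/\sigma^2\le2\delta|\Psi|/\sigma^3.\tag{12}$$

On $\mathbb R^3=\mathbb R\times\mathbb C$, let $P_t$ be the matrix of the quadratic form
$$(x,y)\mapsto\delta(x^2+|y|^2)+|bz^tx+\lambda y|^2/\lambda.$$
Its spectrum lies in $[\delta,\delta+\lambda+|b|^2/\lambda]\subset[\delta,1]$, and its drift is $|b||z-1|\le2|b||s|$. Direct substitution gives
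$$P_t(1,y_0z^t)=\Big(\delta-\frac{|\zeta|^2y_0^2}{\lambda},\ (\delta-\zeta)y_0z^t\Big)=\Big(0,\ -\frac{\mathsf d(z)}{\mathsf n(z)}y_0z^t\Big).$$
Hence $\tilde\theta_t=(1,y_0z^t)$ gives a solution of (9) that does not decay. This sequence $P_t$ must violate Assumption 1, so $2|b||s|>\rho$. Together with (12), this proves (11).

*From phase to rate.* Using principal branches, define
$$F(s):=\log\Psi(s)-(1+4\sqrt\delta)\log s-4\omega^{-4/3}\Psi(s)^{1/3}s^{2/3}.$$
It is real on the positive real axis. On the positive imaginary axis,
$$\operatorname{Im}F=\arg\Psi-\frac\pi2-2\pi\sqrt\delta-4\omega^{-4/3}|\Psi s^2|^{1/3}\sin\frac{\arg\Psi+\pi}{3}.$$
The sine is nonnegative, so $\operatorname{Im}F\le0$ when $\arg\Psi\le\pi/2$. Otherwise, the sine is at least $\sqrt3/2$, and $\arg\Psi-\pi/2=\arcsin\sigma\le\pi\sigma/2$. Then (11) and $2\sqrt3>\pi$ again give $\operatorname{Im}F\le0$.

In the first quadrant, $\operatorname{Im}F$ is harmonic and is $O(1+|s|^{2/3})$. By the Phragmén–Lindelöf principle, it is nonpositive there. The Cauchy–Riemann equations now show that $F$ is nonincreasing on the positive real axis.

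By (10), $s_1<\omega$ and $\Psi(s_1)s_1^2<\omega^4\le\Psi(\omega)\omega^2$. Choose $s_2\in(s_1,\omega]$ with $\Psi(s_2)s_2^2=\omega^4$. Since $s_1>\delta$ and $\delta\le10^{-3}$, we have $4\sqrt\delta\log(s_2/s_1)\le1$. The inequality $F(s_1)\ge F(s_2)$ therefore gives
$$\frac{36\delta}{s_1}\ge\frac{\Psi(s_1)}{s_1}\ge e^{-5}\frac{\Psi(s_2)}{s_2}=e^{-5}\frac{\omega^4}{s_2^3}\ge e^{-5}\omega.\qquad∎$$

For $\rho=\kappa^{-p}$ with $1/2<p<3/2$, Theorems 1 and 4 separate the reset tuner (2) from every fixed-gain tuner by a positive power of $\kappa$.

## VI. Averaging over slowly varying networks

Let $\mathcal L_t$ be weighted Laplacians of connected undirected graphs on $n$ agents. Assume that their nonzero eigenvalues lie in $[1/\kappa,1]$ and that $\|\mathcal L_{t+1}-\mathcal L_t\|\le\rho$.

In round $t$, agents may exchange arbitrary messages along the edges of $\mathcal L_t$. From inputs $x\in\mathbb R^n$ with mean $\bar x$, they must produce outputs $\hat x$ satisfying $|\hat x-\bar x\mathbf1|\le\varepsilon|x-\bar x\mathbf1|$.

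**Theorem 5.** *For $\varepsilon>0$ below an absolute constant, the number of rounds needed by the best deterministic protocol, in the worst case over all $n$ and all such networks, is of order $T_*\log(1/\varepsilon)$.*

*Proof.* Run the tuner of Theorem 1 with $\theta_0=x$ and $\theta^*=\bar x\mathbf1$. Its queries stay in $\theta^*+\mathbf1^\perp$, where Assumption 1 holds. Each gradient is one multiplication by $\mathcal L_t$, and every other operation is local. This gives the upper bound.

For the lower bound, consider a protocol with $K$ rounds, and apply Lemma 4 with $\kappa/2$ in place of $\kappa$. Add an index $*$ with $w_*:=|w|$, and define $B(y,y_*):=y-wy_*/w_*$. The singular values of $B$ lie in $[1,\sqrt2]$.

The matrices $\hat P_t:=\frac12B^TP_tB$ thus have nonzero eigenvalues in $[1/\kappa,1]$ and drift at most $\rho$. Their kernel is spanned by $(w,w_*)$. By property 1, their off-diagonal entries are nonpositive.

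All $w_i^2$, including $w_*^2$, are rational. We can therefore replace each index $i$ by a group of agents whose size is proportional to $w_i^2$. Let $J$ be the isometry sending each basis vector to the normalized indicator of its group, and set
$$\mathcal L_t:=J\hat P_tJ^T+I-JJ^T.$$
This matrix annihilates $\mathbf1$ and has nonpositive off-diagonal entries. It is a Laplacian with the required spectrum and drift.

By property 2, after $K$ rounds the inputs of group $*$ have not influenced any group $i>K$. On the zero input, every agent must output zero. Now give input one to group $*$, which contains half of the agents, and input zero to the rest. The groups $i>K$ still output zero, although $\bar x=1/2$. By property 3,
$$\varepsilon\ge\frac{|w_{>K}|}{\sqrt2\,|w|}\gtrsim e^{-rK}.$$
Since $r\asymp1/T_*$, we conclude that $K\gtrsim T_*\log(1/\varepsilon)$. ∎
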